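\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\bb}{\mathrm{b}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\La}{\Lambda}
\newcommand{\ph}{\varphi}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{How Often Is the Cavity Method Exact? Universal Exponents for\\ Random $\bb$-Matchings and Tours on the Complete Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Give the edges of the complete graph $K_n$ independent positive weights whose densities near zero are $a_es^{d-1}(1+O(s^\alpha))$, where $d\ge1$, $\alpha>0$, and the $a_e$ are arbitrary numbers between two positive constants. Fix $b$, with $nb$ even. We prove that the linear programming relaxation of minimum weight perfect $b$-matching has an integral optimum with probability $n^{-1/4}$, up to powers of $\log n$. This is also the probability that synchronous belief propagation converges to the optimum. For $b=2$, belief propagation converges to an optimal traveling salesman tour with probability $n^{-3/4+o(1)}$.
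\end{abstract}

M\'ezard and Parisi \cite{MP} applied the cavity method to the matching and traveling salesman problems on complete graphs with random weights. Several of the resulting predictions for the limiting cost are now theorems \cite{Ald,W10,W12}. On a single instance, the zero temperature cavity equations become the min-sum belief propagation (BP) algorithm, and one can ask it for the optimum itself. Bayati, Borgs, Chayes and Zecchina \cite{BBCZ08,BBCZ11} proved that BP finds the minimum weight perfect $\bb$-matching of any graph whose linear programming (LP) relaxation has no fractional solution. Their theorem does not say how often this hypothesis holds in the random models that motivated it.

This paper determines that probability up to logarithmic factors. For constant capacities $b$, and for independent weights with regular power-law densities of pseudo-dimension $d\ge1$, it is $n^{-1/4}$. The exponent depends neither on $b$ nor on $d$. It is also unchanged if an adversary multiplies each edge weight by a factor between two constants, chosen before the weights are drawn. Conditions (W) and (B) below give the exact assumptions.

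For non-perfect matchings, Sanghavi, Malioutov and Willsky \cite{SMW} showed that integrality of the LP is both necessary and sufficient for the convergence of BP. In the random bipartite problem, where the LP is always integral, Salez and Shah \cite{SS} proved that boundedly many iterations find most of the optimum. On $K_n$, W\"astlund \cite{W10} computed the expected cost of LP relaxations with exponential weights. The effect of half-integral odd cycles on finite-size corrections has been studied by replica, cavity and numerical methods \cite{LMPS,PPS}. The exponent $1/4$ also appears in Mertens' conjecture for a different problem obstructed by odd cycles, that of stable roommates \cite{Mer}.

Our proof draws on several known ideas. Conditioning a random LP on its optimal basis goes back to Karp and to Dyer, Frieze and McDiarmid \cite{DFM}, and Mordant \cite{Mor} uses dual potentials as coordinates for the assignment problem. The exchange of paths with cycles is modeled on Joyal's proof of Cayley's formula \cite{Joy}. Our marking device is a form of Nummelin splitting \cite{Num}, and our bound on dual variables is an expansion argument like that of \cite{FS}.

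Under (W) and (B), the contributions are the following.
\begin{enumerate}
\item BP is exact with probability $n^{-1/4+o(1)}$. The proof uses no exact solution of the model, no memorylessness of the weights and no symmetry between the vertices.
\item We describe the obstruction. With high probability the LP optimum has $(\frac14+o(1))\log n$ half-integral odd cycles, of total length $n^{1/2+o(1)}$.
\item For $b=2$, the BP equations are the cavity equations of the traveling salesman problem \cite{KM}. They converge to a tour, which is then optimal, with probability $n^{-3/4+o(1)}$.
\end{enumerate}

Let $V=\{1,\dots,n\}$ be the vertex set of $K_n$. A perfect $\bb$-matching is a subgraph in which each vertex $i$ has degree $b_i$. Fix $d\ge1$, $\alpha>0$ and an integer $A\ge2$. We assume the following throughout.
\begin{itemize}
\item[(W)] The weights $w_e$ are independent and positive, with densities $f_e$. There are numbers $a_e\in[1/A,A]$ such that $|f_e(s)/(a_es^{d-1})-1|\le As^\alpha$ for $0<s\le1/A$.
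\item[(B)] The integers $b_i$ lie in $[1,A]$ and have an even sum. Either all $b_i=1$, or $\sum_ib_i\ge(1+1/A)n$.
\end{itemize}
Uniform and exponential weights satisfy (W) with $d=1$, and Gamma or Weibull weights of shape $d$ satisfy it too. Positive constants $c,C$ depend only on $d,\alpha,A$ and may change from line to line. We take $n$ large, so that a perfect $\bb$-matching exists by the Erd\H os--Gallai theorem.

\head{Linear Programming Relaxation.}
The relaxation is
\begin{equation}\label{lp}
\min\sum_e w_ex_e\qquad\text{subject to}\qquad \sum_{e\ni i}x_e=b_i\ \ (i\in V),\qquad 0\le x_e\le1 .
\end{equation}
Almost surely it has a unique optimum $x^*$, which is an extreme point. A set of edges has linearly independent incidence vectors exactly when each of its components contains at most one cycle, and that cycle is odd. The fractional edges of $x^*$ are independent, and no vertex meets exactly one of them. They therefore form vertex-disjoint odd cycles, on which $x^*_e=1/2$. Let $N$ be the number of these \emph{fractional cycles} and $L$ their total length. Since $\sum b_i$ is even, so is $L$.

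\head{Complementary Slackness Conditions.}
For a vector of potentials $y\in\mathbb R^V$ and an edge $e=ij$, write $y_e=y_i+y_j$. The optimal dual potentials form the nonempty polyhedron
\[
Y=\{y:\ y_e\ge w_e\text{ whenever }x_e^*>0,\quad y_e\le w_e\text{ whenever }x^*_e<1\}.
\]
Almost surely, for every $y$, the edges with $y_e=w_e$ are linearly independent. Otherwise the weights would satisfy one of finitely many nontrivial linear equations.

\head{Algorithm and Main Result.}
We use the synchronous algorithm of \cite{BBCZ08}.

\medskip\hrule\smallskip
\noindent{\bf Algorithm Sync-BP.}
\smallskip\hrule
\begin{itemize}
\item[(1)] Start from $m_{i\to j}(0)=w_{ij}$.
\item[(2)] To obtain $m_{i\to j}(t+1)$, subtract from $w_{ij}$ the $b_i$-th smallest of the numbers $m_{k\to i}(t)$, $k\ne i,j$.
\item[(3)] Each vertex $i$ picks the $b_i$ edges with the smallest incoming messages at time $t$. Let $M(t)$ be the set of all picked edges.
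\end{itemize}
\hrule\medskip

We say that Sync-BP \emph{succeeds} if $M(t)$ equals one fixed perfect $\bb$-matching for all large $t$.

\begin{theorem}\label{main}
Assume (W) and (B).
\begin{itemize}
\item[(a)] For all large $n$,
\[
(\log n)^{-C}n^{-1/4}\ \le\ \PP(x^*\text{ is integral})=\PP(\text{Sync-BP succeeds})\ \le\ (\log n)^{C}n^{-1/4}.
\]
\item[(b)] With probability tending to one, $(\log n)^{-C}\sqrt n\le L\le(\log n)^C\sqrt n$. Moreover, $(N-\frac14\log n)/\sqrt{\log n}$ is bounded in probability.
\end{itemize}
\end{theorem}

The equality in (a) is the next lemma. Its converse half is proved in \cite{SMW} for non-perfect matchings and is stated in \cite{BBCZ08}. We include a short proof.

\begin{lemma}\label{bp}
If \eqref{lp} has a unique optimum $x^*$, then Sync-BP succeeds if and only if $x^*$ is integral. In that case its limit is $x^*$.
\end{lemma}
\begin{proof}
Convergence to a unique integral optimum is Theorem 1 of \cite{BBCZ11}. Conversely, suppose $M(t)=M$ for large $t$. Let $\sigma_i(t)$ be the largest message entering $i$ along $M$, and $\tau_i(t)\ge\sigma_i(t)$ the smallest message entering $i$ outside $M$. The update gives
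\[
\sigma_j(t+1)+\tau_i(t)\ge w_{ij}\quad(ij\in M),\qquad \tau_j(t+1)+\sigma_i(t)\le w_{ij}\quad(ij\notin M).
\]
Put $r_i=\sum_{j:ij\notin M}x^*_{ij}=\sum_{j:ij\in M}(1-x^*_{ij})$ and $D(t)=\sum_ir_i(\tau_i(t)-\sigma_i(t))\ge0$. Combining the inequalities with coefficients $1-x^*_{ij}$ and $x^*_{ij}$ yields $D(t+1)-D(t)\le2(w\cdot x^*-w(M))$. As $D$ stays nonnegative, $w(M)\le w\cdot x^*$.
\end{proof}

The idea of the proof of Theorem \ref{main} is as follows. An extreme value of one potential is certified by an alternating path of tight edges, and a birthday argument shows that such paths have about $\sqrt n$ vertices. An inner vertex of an alternating path receives one unit of $x^*$ from it, exactly as a vertex of a fractional cycle does. So $m$ pieces of the path can be reassembled into odd cycles without moving any potential. A permutation of $m$ objects has only odd cycles with probability about $m^{-1/2}$. Fractional optima therefore outweigh integral ones by a factor of about $\sum_{m\le\sqrt n}m^{-1/2}\asymp n^{1/4}$.

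We first compute the joint density of an optimal basis and its potentials. We then identify the rewirings that preserve this density, and finally count them.

\head{Analysis of the Dual Solution.}
Multiply all weights by $n^{1/d}$, which changes neither $x^*$ nor $M(t)$. From now on $f_e$ and $F_e$ are the density and distribution function of the rescaled weight. Put $S_e=1-F_e$, $h_e=f_e/S_e$ and $g_e=F_e/S_e$. By (W), uniformly for $0<s\le\log^3n$,
\begin{equation}\label{scale}
h_e(s)=\frac{a_es^{d-1}}n\,(1+O(n^{-c})),\qquad g_e(s)=\frac{a_es^{d}}{dn}\,(1+O(n^{-c})),\qquad S_e(s)\ge e^{-Cs^d/n}.
\end{equation}
For $s\le0$ we have $h_e=g_e=0$ and $S_e=1$. We write $t^+=\max(t,0)$.

\begin{lemma}\label{bound}
There is a constant $C_0\ge1$ such that, with probability $1-O(n^{-2})$, for all $y\in Y$ and all $k$, the $k$-th largest coordinate of $y$ is at most $C_0\log^2(en/k)$.
\end{lemma}
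\begin{proof}
Let $s_k=C'\log(en/k)$, with $C'$ large. Take vertex sets $U,D$ with $|U|=k$ and $|D|\le\min(2Ak,\frac{A}{A+1}n)$. At least $ckn$ edges join a vertex of $U$ to a vertex outside $D$. Each has weight at most $s_k$ with probability at least $cs_k/n$. By Chernoff's bound, more than $Ak$ of them do, except with probability $e^{-cks_k}$. There are at most $(en/k)^{Ck}$ pairs $(U,D)$. Hence, with probability $1-O(n^{-2})$, this holds for all $k,U,D$.

Take $y\in Y$. For $t>0$ put $U_t=\{i:y_i\ge t\}$ and $D_t=\{i:y_i\le-t\}$. Every edge with $x^*_e>0$ that meets $D_t$ has its other end in $U_t$. Thus $|D_t|\le A|U_t|$, and so $|D_t|\le\frac A{A+1}n$.

Let $t_k$ be the $k$-th largest coordinate, with $t_k=0$ for $k>n$, and let $U$ consist of the $k$ top vertices. Suppose $t=t_k-s_k>0$. An edge of weight at most $s_k$ from $U$ to $V\setminus D_t$ has $y_e>w_e$, hence $x^*_e=1$. There are at most $Ak$ such edges. It follows that $|D_t|>2Ak$ and $|U_t|>2k$. In all cases, therefore, $t_k^+\le s_k+t_{2k}^+$. Iterating this inequality proves the lemma.
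\end{proof}

Set $\La=C_0\log^2(en)$. Every vertex meets an edge with $y_e\ge w_e>0$, so on the event of Lemma \ref{bound} we have $Y\subset[-\La,\La]^V$.

We select a point of $Y$ by a \emph{rule}. This is a list of signed vertices $(v,\pm)$, consisting of at most two \emph{special} entries followed by $(1,+),\dots,(n,+)$. The rule selects the point of $Y$ that lexicographically maximizes the listed quantities $\pm y_v$. The following object certifies the selection.

\begin{definition}
A \emph{diagram} for a rule is a pair $(\ph,x)$ with three properties.
\begin{itemize}
\item[(i)] $\ph:V\to V$ is a map all of whose cycles have odd length at least three. The edge $\{i,\ph(i)\}$ is the \emph{pointer} of $i$, and $B$ is the set of the $n$ pointers.
\item[(ii)] $x$ is feasible for \eqref{lp}. It equals $1/2$ on some of the cycles of $\ph$, called fractional, and is $0$ or $1$ elsewhere. We put $H=\{e\notin B:x_e=1\}$.
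\item[(iii)] Declare the vertices of fractional cycles visited, and read the rule in order. For an entry $(v,\pm)$, visit $v,\ph(v),\ph^2(v),\dots$, stopping just before the first vertex that has already been visited. The new vertices form the \emph{branch} of that entry, which may be empty. On the pointers of each branch, $x$ alternates between $0$ and $1$. It starts with $0$ for the sign $+$ and with $1$ for the sign $-$.
\end{itemize}
The \emph{core} $Z$ is the vertex set of the fractional cycles and the special branches.
\end{definition}

A \emph{configuration} is a diagram together with a vector $y$. It is \emph{compatible} with $w$ if $y_e=w_e$ on $B$, $y_e>w_e$ on $H$, and $y_e<w_e$ on all other edges. Reversing a cycle of $\ph$ preserves the definition and compatibility. Indeed, if a branch closes an odd cycle, the first and last pointers of that cycle have the same value.

\begin{lemma}\label{density}
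Fix a rule. Almost surely, up to reversing cycles, at most one configuration is compatible with $w$, and exactly one is if $Y$ is bounded. It satisfies $x=x^*$. If its cycles are oriented by fair coins, its density with respect to counting measure on diagrams and Lebesgue measure in $y\in[-\La,\La]^V$ is
\begin{equation}\label{dens}
\prod_{e}S_e(y_e)\ \prod_{e\in B}h_e(y_e)\ \prod_{e\in H}g_e(y_e).
\end{equation}
\end{lemma}
\begin{proof}
In a compatible configuration, complementary slackness gives $x=x^*$, and $y$ is a vertex of $Y$. Conversely, a vertex $y$ of $Y$ has exactly $n$ tight edges. They are independent and include the fractional edges. They can thus be oriented as in (i), uniquely up to reversing cycles. We claim that the rule selects $y$ exactly when (iii) holds.

Near $y$, the polyhedron $Y$ is a simplicial cone in the coordinates $\delta_e=y_e-w_e$, $e\in B$. Its constraints are $\delta_e\le0$, $\delta_e=0$ and $\delta_e\ge0$ for $x^*_e=0,\frac12,1$ respectively. Let $e$ be the pointer of a vertex $i$ outside the fractional cycles. Varying $\delta_e$ alone moves the potentials of exactly those vertices whose $\ph$-orbit contains $i$. The first such vertex in the rule is the start $v$ of the branch containing $i$. If $i$ lies $r$ steps after $v$, then $y_v$ changes by $(-1)^r\delta_e$, or by half of this when $i$ is on a cycle. So every ray of the cone decreases the lexicographic objective if and only if (iii) holds. This proves the claim, and with it existence and uniqueness.

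If $\ph$ has $\nu$ cycles, the linear map $y\mapsto(y_e)_{e\in B}$ has determinant $\pm2^\nu$. This Jacobian cancels the probability $2^{-\nu}$ of the orientation. What remains is a factor $f_e(y_e)$ for $e\in B$, a factor $F_e(y_e)$ for $e\in H$, and a factor $S_e(y_e)$ for every other edge. Their product is \eqref{dens}.
\end{proof}

Let $\mu$ be the measure with density \eqref{dens}. For every rule its total mass lies between $1-O(n^{-2})$ and $1$, and it gives the law of $x^*$ up to an error $O(n^{-2})$. We write $\mu_\emptyset$, $\mu_u$ and $\mu_{uv}$ for the rules with no special entry, with the special entry $(u,-)$, and with the special entries $(u,-),(v,-)$. We only consider configurations of positive density, so $y_e>0$ on $B\cup H$.

Call a configuration \emph{tame} if $\sum_i(1+y_i^+)^{d+1}\le C_1n$ and the graph $B\cup H$ has maximum degree at most $\La^{d+1}$. For a suitable constant $C_1$, the other configurations have mass $O(n^{-2})$. For the sum this follows from Lemma \ref{bound}. For the degrees it follows from Chernoff's bound, since edges of $B\cup H$ have weight at most $2\La$.

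A vertex set is \emph{high} if all its potentials are at least $1$. To \emph{lift} a set $I$ is to replace each $y_i<1$, $i\in I$, by $1+(y_i+\La)/(\La+1)\in[1,2)$. This map consists of $2^{|I|}$ injective affine pieces, each with Jacobian at least $(\La+1)^{-|I|}$.

\begin{lemma}\label{lift}
Fix a rule.
\begin{itemize}
\item[(a)] If $k$ potentials of a tame configuration are increased to values at most a constant $t$, its density is multiplied by at least $c(t)^k$, where $c(t)>0$. In particular, lifting at most $k$ vertices determined by the diagram reduces the mass of a set of tame configurations by a factor at most $(C\La)^k$.
\item[(b)] There is an integer $W\le\La^C$ with the following property. Assign to each diagram at most $n^2$ \emph{windows}, each a family of $W$ disjoint sets of at most three vertices. Outside a set of mass $O(n^{-2})$, every window has at least $\La^{2d+1}$ high members.
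\end{itemize}
\end{lemma}
\begin{proof}
(a) At most $k\La^{d+1}$ of the factors $h_e,g_e$ change. By \eqref{scale} and $d\ge1$, each is multiplied by at least $1-O(n^{-c})$. At each raised vertex, the new factors $S_e$ have product at least $\exp(-\frac Cn\sum_j(2t+y_j^+)^d)$, which is bounded below by tameness. The old factors $S_e$ are at most $1$.

(b) Let $k=\lceil\La^{2d+1}\rceil$. Number the windows of each diagram, and let $\beta$ be the mass of tame configurations in which the window with a given number has fewer than $k$ high members. Lift $k$ other members, which can be chosen in at least $\binom{W-k}k$ ways. The result has fewer than $2k$ high members, so it arises from at most $4^k$ such choices. By (a),
\[
\binom{W-k}k\beta\le4^k(C\La)^{3k}.
\]
Taking $W$ to be a large constant times $k\La^3$ gives $\beta\le2^{-k}$. Now sum over the windows.
\end{proof}

\head{Marks and Blocks.}
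Put $q(s)=s^{d-1}/(2An)$ for $s>0$, and $q(s)=0$ otherwise. Given a configuration, \emph{mark} each vertex $i$ independently with probability
\[
q(y_i)\,\mathbf 1\{y_{\ph(i)}\ge0\}\big/h_e(y_e),\qquad e=\{i,\ph(i)\}.
\]
This number is at most $1$ by \eqref{scale}. We keep the name $\mu$ for the measure on marked configurations. In its density, the pointer of a marked vertex $i$ contributes the factor $q(y_i)\mathbf 1\{y_{\ph(i)}\ge0\}$ in place of $h_e(y_e)$. This gives the basic principle of the proof.

\begin{quote}
Redirect the pointers of some marked vertices to vertices of nonnegative potential, keeping $y$, $H$ and the marks fixed. If the result, with suitable values of $x$ on the pointers, is a configuration for some rule, then it has the same density.
\end{quote}

We shall only change pointers within the core, and we shall keep the set $Z$ fixed. The branches that are not special are then unaffected. It remains to check four things: that cycles are odd, that special branches alternate, that the degree constraints hold, and that no new pointer is \emph{forbidden}, meaning a loop or an edge of $H$. Each vertex has at most $A+1$ forbidden partners.

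Marks are plentiful in two senses. First, an odd cycle with $y_e>0$ on all its edges has an edge $ij$ with $y_i\ge y_j\ge0$. With probability $1/2$ the cycle is oriented from $i$ to $j$. In that case $i$ is marked with probability at least $c$, because $y_i\ge y_{ij}/2$. Hence:
\begin{equation}\label{marked}
\parbox{0.86\textwidth}{Given the unmarked configuration up to the orientation of its fractional cycles, each of these cycles independently contains a mark with probability at least $c$.}
\end{equation}
Second, if $\{i,\ph(i)\}$ is high, then $i$ is marked with probability at least $\La^{-d}$. Put $\lambda=3W$. Call a marked configuration \emph{rich} if every sequence $i,\ph(i),\ph^2(i),\dots$ of $\lambda$ distinct vertices contains two consecutive marked vertices. Split each such sequence into $W$ triples and apply Lemma \ref{lift}(b). A sequence with $\La^{2d+1}$ high triples fails with probability at most $e^{-\La}$. So the configurations that are not rich have mass $O(n^{-2})$.

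Cut each fractional cycle that contains a mark after each of its marked vertices. The pieces are \emph{segments}, odd or even according to their number of vertices. A \emph{block} is an odd segment together with the even segments that follow it before the next odd one. The blocks partition the marked fractional cycles. Each block has odd size, begins with a nonnegative potential and ends with a mark. Let $m$ be the number of blocks. In a rich configuration, a fractional cycle of length $\ell$ has at least $\lfloor\ell/\lambda\rfloor$ blocks, since two consecutive marks create a segment of size one.

Call a permutation \emph{odd-cycled} if all its cycles have odd length. The order of the blocks around the cycles is such a permutation. Any other odd-cycled permutation without forbidden pointers gives a configuration with the same density and the same blocks. Therefore:
\begin{equation}\label{uniform}
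\parbox{0.86\textwidth}{Given everything except the order of the blocks, that order is uniform among the odd-cycled permutations without forbidden pointers.}
\end{equation}

\begin{lemma}\label{perm}
Let $\pi_m\,m!$ be the number of odd-cycled permutations of $m$ objects.
\begin{itemize}
\item[(a)] We have $\pi_m\asymp(m+1)^{-1/2}$. A uniform odd-cycled permutation has on average at most $C\log(2\ell)$ cycles of length at most $\ell$. For large $m$, it has no fixed point with probability at least $c$, and its number $\nu$ of cycles satisfies $\mathbb E\exp(|\nu-\frac12\log m|/\sqrt{\log m})\le C$.
\item[(b)] Fix $D$ and let $m$ be large. Exclude at most $Dm$ ordered pairs of distinct objects, with each object in at most $m/200$ of them. Among the permutations of any given cycle type without fixed points, a fraction at least $e^{-3D}$ have no excluded pair as consecutive elements.
\end{itemize}
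\end{lemma}
\begin{proof}
(a) The exponential generating function, with weight $z$ per cycle, is $((1+t)/(1-t))^{z/2}$. By singularity analysis \cite[Chapter VI]{FlS}, its $m$-th coefficient has order $m^{z/2-1}$, uniformly for $z\in[\frac12,2]$. Taking $z=1$ gives $\pi_m$, and taking $z=\exp(\pm1/\sqrt{\log m})$ gives the bound on $\nu$. For $z=1$, banning fixed points multiplies the function by $e^{-t}$ and its coefficient by $e^{-1}+o(1)$. The mean number of cycles of odd length $j$ is $\pi_{m-j}/(j\pi_m)$, and summing over $j\le\ell$ gives the remaining claim.

(b) Place the objects by a uniform bijection on $m$ positions arranged in cycles of the given type. A bad event puts a given excluded pair on two given consecutive positions. There are at most $Dm^2$ bad events, each of probability $p=1/(m(m-1))$. Each shares a position or an object with at most $3Dm+m^2/100$ others. By \cite{LS}, the lopsided local lemma applies to events of this form, with only conflicting events counted as dependent. Its hypothesis holds with weight $2p$ on every event. So no bad event occurs with probability at least $(1-2p)^{Dm^2}\ge e^{-3D}$.
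\end{proof}

In particular, any $m$ blocks, with $m$ larger than a constant, have at least $c\pi_mm!$ odd-cycled permutations and at least $c(m-1)!$ cyclic orders without forbidden pointers.

\head{Proof of Theorem \ref{main}.}
We prove three lemmas by double counting. The first bounds the fractional cycles from above.

\begin{lemma}\label{few}
For every rule, the $\mu$-expected number of fractional cycles of length at most $\ell$ is at most $C\log(2\ell)$. Moreover, $\PP(L\le\La^C\sqrt n)\to1$.
\end{lemma}
\begin{proof}
By \eqref{uniform} and Lemma \ref{perm}, the order of the blocks is a uniform odd-cycled permutation conditioned on an event of probability at least $c$, unless $m$ is bounded. This gives the first claim for cycles that contain a mark. Statement \eqref{marked} extends it to all fractional cycles.

For the second claim we work under $\mu_\emptyset$. Take two marked vertices on the same fractional cycle. The cycle is odd, so we can name them $i,j$ in such a way that the directed distance from $i$ to $j$ is even. Unless it is forbidden, redirect $i$ to $\ph(j)$. The shortened cycle is odd, and we keep it fractional. The skipped vertices run from $u$, the old value of $\ph(i)$, to $j$. Give their pointers the values $1,0,\dots,1,0$.

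All degrees are preserved, so we obtain a configuration for $\mu_u$ with the same density. The move can be undone from the result and $u$: the branch of $u$ ends at $j$, and $i$ precedes $\ph(j)$ on its cycle. The $n$ measures $\mu_u$ have total mass at most $n$. Writing $k_\Gamma$ for the number of marks on a fractional cycle $\Gamma$, we get
\[
\int\sum_\Gamma\Big(\binom{k_\Gamma}2-(A+1)k_\Gamma\Big)\,d\mu_\emptyset\le n,
\qquad\text{and hence}\qquad
\int\sum_\Gamma k_\Gamma^2\,d\mu_\emptyset\le Cn .
\]
With probability tending to one, then, $\sum k_\Gamma^2\le\La n$, $N\le\La$, and the configuration is rich. By Cauchy--Schwarz, $L\le\lambda\sum_\Gamma(k_\Gamma+1)\le\La^C\sqrt n$.
\end{proof}

The next lemma is the birthday bound. Its proof joins two branches into one, which saves a factor $n$ in the choice of the rule.

\begin{lemma}\label{core}
For every $\ell\ge1$, the average of $\mu_{uv}(\text{tame},\ |Z|\le\ell)$ over all pairs $u\ne v$ is at most $\La^C\ell^2/n$.
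\end{lemma}
\begin{proof}
We ignore marks and bound the sum over $(u,v)$ by $\La^C\ell^2n$. If the branch of $v$ is empty, the configuration is also one for $\mu_u$, and $v$ lies in its core. These terms contribute at most $\ell n$, and the same holds with $u$ and $v$ exchanged. If $uv\in B\cup H$, then $w_{uv}\le2\La$, so these terms contribute at most $C\La^dn$.

In the remaining case, let $v=v_1,\dots,v_k$ be the branch of $v$, and let $a=\ph(v_k)\in Z$. Delete the pointer $v_ka$, reverse the other pointers of this branch, and add the pointer $v\to u$ with value $0$. The two special branches become the single alternating branch
\[
v_k\to\dots\to v_1\to u\to\ph(u)\to\cdots .
\]
Its special entry is $(v_k,-)$ if $k$ is even and $(v_k,+)$ if $k$ is odd. No cycle is created, and the core is the same set. If $k$ is even, the deleted pointer had value $0$, so all degrees are correct.

If $k$ is odd, the deleted pointer had value $1$, and we must restore the degrees of $v_k$ and $a$. The vertex $a$ also received one unit from other pointers of its own branch or fractional cycle, so $b_a\ge2$. Thus the second alternative in (B) holds. By (iii), $\sum_{e\in B}x_e\le n/2+1$, and therefore $|H|\ge n/(2A)-1$. By tameness, at least $cn$ edges $pp'\in H$ have neither end equal or adjacent in $B\cup H$ to any of $u,v,v_k,a$. Choose one and replace it in $H$ by $v_kp$ and $ap'$. This restores all degrees.

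To control the density, we lift $u,v,v_k,a$, and in the odd case also $p,p'$, before making these changes. By Lemma \ref{lift}(a) this costs a factor $\La^C$, including the Jacobian and the multiplicity. By \eqref{scale}, each deleted factor $h_e$ or $g_e$ is at most $\La^C/n$. Each new factor is at least $c/n$, because both ends of its edge are high. For even $k$ we delete one edge and add one. For odd $k$ we delete two and add three, and the $cn$ choices of $pp'$ compensate for the extra factor $1/n$.

The image and its rule determine the original diagram once we specify $k\le\ell$, $a\in Z$, and the neighbors $p,p'$ of $v_k,a$ in $H$. This leaves at most $A^2\ell^2$ possibilities. There are $2n$ target rules, each of mass at most one. The sum is thus at most $\La^C\ell^2n$.
\end{proof}

\begin{lemma}\label{upper}
For every integer $0\le k<\sqrt n$ we have $\PP(L\le k)\le\La^C\sqrt{k+1}\;n^{-1/4}$.
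\end{lemma}
\begin{proof}
We work under $\mu_{uv}$ and divide the special branches into \emph{lines}. If a branch $v_1,\dots,v_s$ closes a cycle, with $\ph(v_s)=v_j$, its lines are $v_1,\dots,v_{j-1}$ and $v_{j+1},\dots,v_s$. Otherwise the whole branch is one line. We index the lines by $J\in\{1,\dots,4\}$, according to their branch and their place in it. On a line, cut the part after the first mark, up to and including the last mark, into segments as before. Group these segments into blocks, starting from the first odd one.

Suppose $\ell\ge C\lambda(k+1)$, with $C$ large, and put $r=\lfloor\ell/(16\lambda)\rfloor$. Then $r\ge k$, and $r$ exceeds any required constant. Consider tame, rich configurations with $L\le k$ and $\ell/2<|Z|\le\ell$. In each, some line has at least $\ell/16$ vertices, and hence at least $r$ blocks. Fix the index $J$ of that line. Let $m\le k$ be the number of blocks on fractional cycles.

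Let $i$ be the marked vertex just before the first block of the line. For even $j\in[r/2,r)$, remove the first $j$ blocks by redirecting $i$ to the start of the next one. This is forbidden for at most $A$ values of $j$. Arrange the removed blocks and the $m$ fractional blocks into odd cycles with value $1/2$. By Lemma \ref{perm} there are at least $c\pi_{m+j}(m+j)!$ ways of doing so.

Each result is a configuration for the same rule. We removed an even number of consecutive vertices, so the branch still alternates, and any cycle that it closes is still odd. Each removed vertex received one unit from the branch and now receives one unit from a cycle. A later branch that ran into a removed vertex still stops there. The density, the set $Z$, the potentials and the degrees in $B\cup H$ are unchanged, so the result is tame.

Let the original configuration send the amount $1/(m+j)!$ to each result. In total it sends at least $c\sum_j\pi_{m+j}\ge c\sqrt r$. Now consider a result with $m'$ fractional blocks. It determines $i$, which again precedes the first block of line $J$. For each $m\le k$, a preimage is specified by an ordered list of $m'-m$ blocks and an odd-cycled permutation of the others. There are at most $\pi_mm'!$ of these. So the result receives at most $\sum_{m\le k}\pi_m\le C\sqrt{k+1}$. Integrating and summing over $J$ gives
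\[
\mu_{uv}(\text{tame, rich},\ L\le k,\ \ell/2<|Z|\le\ell)\ \le\ C\sqrt{\frac{\lambda(k+1)}{\ell}}\ \mu_{uv}(\text{tame},\ |Z|\le\ell).
\]
Average over $(u,v)$, sum over powers of two $\ell$, and apply Lemma \ref{core}. That lemma also covers the range $|Z|\le C\lambda(k+1)$. We obtain
\[
\PP(L\le k)\le O(n^{-2})+\La^C\frac{(k+1)^2}n+\La^C\sum_{\ell=1,2,4,\dots}\sqrt{\frac{k+1}\ell}\,\min\Big(1,\frac{\ell^2}n\Big).
\]
The sum is dominated by $\ell\asymp\sqrt n$, and the claim follows.
\end{proof}

Lemma \ref{upper} with $k=0$ is the upper bound in Theorem \ref{main}(a).

\begin{proof}[Proof of Theorem \ref{main}(b)]
The bounds on $L$ follow from Lemmas \ref{few} and \ref{upper}. Call a fractional cycle \emph{short} if its length is less than $\lambda$. By Lemma \ref{few}, there are $O(\log\log n)$ short cycles on average. In a rich configuration, every other fractional cycle, of length $\ell$ say, contains a mark and has at least $\ell/(2\lambda)$ blocks. Hence $\log m=\frac12\log n+O(\log\log n)$ with probability tending to one. By \eqref{uniform} and Lemma \ref{perm}, the number of marked fractional cycles differs from $\frac12\log m$ by $O(\sqrt{\log m})$ in probability.
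\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}(a)]
We absorb all fractional cycles into one branch. By part (b) and averaging, some vertex $u$ lies on a fractional cycle with probability $o(1)$. Under $\mu_u$, there is a set of tame configurations of mass at least $1/2$ in which
\begin{itemize}
\item $u$ is not on a fractional cycle,
\item $\La^{-C}\sqrt n\le L\le\La^C\sqrt n$, and
\item there are at most $C\log\log n$ short cycles.
\end{itemize}
By Lemma \ref{lift}(a), the configurations that have these three properties and in which $\{u,\ph(u)\}$ is high have mass at least $\La^{-C}$. This event does not depend on the orientation of fractional cycles. Given it, by \eqref{marked}, the probability that $u$ is marked and every short cycle contains a mark is at least $\La^{-d}c^{C\log\log n}$. Discard the configurations that are not rich. We are left with a set $\mathcal E$ of mass at least $\La^{-C}$ on which $u$ is marked, the blocks cover all fractional cycles, and $m\ge L/(2\lambda)\ge\La^{-C}\sqrt n$. Since $L$ is even and blocks have odd size, $m$ is even.

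Take a configuration in $\mathcal E$. Choose a cyclic order of its blocks without forbidden pointers, in at least $c(m-1)!$ ways. Open it at one of the $m$ gaps, and insert the resulting path of $L$ vertices between $u$ and $\ph(u)$. Let the values alternate along the lengthened branch. As $L$ is even, all degrees are preserved. At most $2A+2$ of the openings create a forbidden pointer.

If the old branch of $u$ closed a cycle, that cycle is still odd. Otherwise the old branch ran into a vertex of a fractional cycle, and the new branch closes a cycle at that vertex. The parity of this cycle alternates with the position of the block containing the vertex, so it is odd for exactly $m/2$ openings. In both cases we get at least $c\,m!$ integral configurations with the same density. Send the amount $1/m!$ to each.

Consider an integral configuration and a value $L\le\La^C\sqrt n$. The inserted path must consist of the $L$ vertices after $u$, and the marks determine its blocks. There are at most $\pi_mm!$ preimages in $\mathcal E$, and there are none unless $m\ge\La^{-C}\sqrt n$. So the configuration receives at most $\La^Cn^{-1/4}$ for each $L$, and at most $\La^Cn^{1/4}$ in total. Therefore
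\[
c\,\mu_u(\mathcal E)\le\La^Cn^{1/4}\,\PP(L=0).\qedhere
\]
\end{proof}

\head{Extension to the Traveling Salesman Problem.}
Now let all $b_i=2$. An integral optimum is a $2$-factor, and if it is connected, it is the shortest tour.

\begin{theorem}\label{tsp}
Assume (W), and let $b_i=2$ for all $i$. Let $p_n$ be the probability that $x^*$ is a Hamilton cycle, or equivalently that Sync-BP converges to one. For all large $n$,
\[
e^{-C(\log\log n)^2}\,n^{-3/4}\ \le\ p_n\ \le\ (\log n)^C\,n^{-3/4}.
\]
\end{theorem}

The equivalence is Lemma \ref{bp}. For the bounds, we work with integral configurations under $\mu_\emptyset$, and rewire $H$ instead of $B$. Replacing $H$ by any simple graph that has the same degrees and is disjoint from $B$ gives another diagram. Every branch starts with the value $0$, so $|H|\ge n/2$. Every cycle of $\ph$ has a pointer of value $0$, so every cycle of the $2$-factor contains an edge of $H$. Let $X_\ell$ count the cycles of the $2$-factor with exactly $\ell$ edges in $H$.

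\begin{lemma}\label{subtour}
For $1\le\ell\le2W$, the integral of $X_\ell$ over the tame integral configurations is at most $C\,\PP(L=0)/\ell$.
\end{lemma}
\begin{proof}
Choose a cycle counted by $X_\ell$ and one of its $\ell$ edges $ij\in H$, named so that $y_i\ge y_j$. Then $y_i>0$ and $y_j>-y_i$. Choose an edge $pp'\in H$ on another cycle, with $|y_p|,|y_{p'}|\le t$ and with neither end adjacent to $i$ or $j$ in $B\cup H$. Since $y_p+y_{p'}>0$ and the configuration is tame, there are at least $cn$ choices when $t$ is a large constant.

Increase $y_p$ and $y_{p'}$ by $t+1$. If $y_j<0$, replace it by $1+y_j/(1+y_i)\in(0,1)$. Then replace the edges $ij,pp'$ by $ip,jp'$. The map on potentials has two injective pieces, each with Jacobian at least $1/(1+y_i)$. Both new edges have $y_e\ge1$. By Lemma \ref{lift}(a) and \eqref{scale}, the density is multiplied by at least $c(1+y_i)^{-d}$.

Given the image and $i$, there are at most two choices of $p$. If we walk along the $2$-factor from $i$ away from $p$, the $\ell$-th edge of $H$ that we meet is $jp'$. The image is integral, and it still satisfies $\sum_i(1+y_i^+)^{d+1}\le Cn$. Summing over $i$ gives $c\ell n\int X_\ell\,d\mu_\emptyset\le Cn\,\PP(L=0)$.
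\end{proof}

\begin{proof}[Proof of Theorem \ref{tsp}]
Color each high edge $e\in H$ \emph{red}, independently, with probability $1/(2Adn\,g_e(y_e))$. By \eqref{scale}, this number lies between $\La^{-2d}$ and $1$. In the resulting density, every red edge contributes the same factor $1/(2Adn)$.

We apply Lemma \ref{lift}(b) to two kinds of windows. For each run of $2W$ successive $H$-edges on a cycle of the $2$-factor, take every second edge. Also take a matching of at least $n/6$ edges of $H$, and form from it as many disjoint groups of size $W$ as possible. Outside a set of mass $O(n^{-2})$, every window contains a red edge. Then every cycle with at least $2W$ edges in $H$ has a red edge, and the number $R$ of red edges satisfies $n/\La^C\le R\le n$.

Condition on $\ph$, the values of $x$ on $B$, the potentials, and the uncolored edges of $H$. Assume tameness and $R\ge n/\La^C$, both of which are determined by these data. Deleting the red edges from the $2$-factor leaves $R$ paths, some of which may be single vertices, together with the cycles that had no red edge. The red edges pair up the $2R$ ends of the paths. Their conditional law is that of a uniform pairing, conditioned to produce no loop, no repeated edge and no edge of $B$.

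A uniform pairing links the paths into one cycle with probability
\[
2^{R-1}(R-1)!\big/(2R-1)!!\ \asymp\ R^{-1/2}.
\]
With probability tending to $e^{-3/4}$, all its cycles contain at least three paths; this is the probability that the $2$-regular configuration model is simple \cite{Bol}. For such a cycle type, the conditioning can fail only if a pointer joins ends of two consecutive paths. There are at most $4R$ such ordered pairs of paths, and each path lies in at most $4\La^{d+1}$ of them. By Lemma \ref{perm}(b), each such cycle type survives the conditioning with probability at least $c$. Hence the conditional probability that the paths form one cycle has order $R^{-1/2}$.

By Theorem \ref{main}(a), it follows that
\[
p_n\le O(n^{-2})+\La^Cn^{-1/2}\,\PP(L=0)\le\La^{C}n^{-3/4}.
\]

For the lower bound, use Lemma \ref{subtour} and Markov's inequality. The tame integral configurations with $\sum_{\ell\le2W}X_\ell\le C\log\log n$ have mass at least $\PP(L=0)/2$. On each cycle counted by this sum, lift the ends of the lexicographically first $H$-edge, and require that edge to be red. By Lemma \ref{lift}(a), the total cost is a factor $\La^{C\log\log n}$. After discarding the exceptional sets of mass $O(n^{-2})$, we have tame integral configurations of mass at least $e^{-C(\log\log n)^2}n^{-1/4}$ in which every cycle has a red edge and $R\ge n/\La^C$. These properties are determined by the conditioning above. Given them, the $2$-factor is connected with probability at least $cn^{-1/2}$.
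\end{proof}

Finally, we note the limits of the argument. It does not identify constant prefactors, and the logarithmic losses may not be necessary. The assumption $d\ge1$ makes it inexpensive to increase a potential, and we have not treated $d<1$. Completeness of the graph and boundedness of the capacities are used whenever pointers are redirected.

\end{document}
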